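# The Price of Smoothness for Sampled-Data Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuously differentiable Control Barrier Function that meets its derivative condition strictly yields a smooth safe feedback, which topology often forbids. We ask whether Sampled-Data Control Barrier Functions (SD-CBFs) face the same obstruction, and what their smoothness costs. We consider control-affine systems with locally Lipschitz drift, smooth actuation, unconstrained inputs and a bounded constraint region. Suppose every state of a compact set can be steered into its interior without leaving the region. For each $\beta\in(0,1]$, we show that the set is certified by an SD-CBF that is independent of the sample period $h$, has a $\beta$-Hölder gradient, and uses inputs of size $O(h^{-\beta/(1+\beta)})$ as $h\to0$. This rate is optimal in every instance that has no smooth safe feedback. For $\beta=1$ the barrier can be a polynomial found from linear inequalities, so further smoothness does not raise the rate. At small sample periods, the resulting safety filters respect the constraint at all times.

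## I. Introduction

Safety filters are built around a scalar function of the state. A smooth function is convenient, since it can be expanded in the input and searched for by polynomial optimization. In continuous time, however, smoothness limits what can be certified. A vehicle facing an obstacle must turn left from some states and right from others, and no continuous feedback can make this choice safely for all states in between.

Control Barrier Functions (CBFs) [2] inherit this limitation, and topological obstructions to their existence are given in [3], [4]. The converse theorems of [5] start from a locally Lipschitz safe feedback, so they do not cover obstructed problems. Taylor, Dorobantu, Cosner, Yue and Ames [1] introduced SD-CBFs, which replace the derivative condition by a difference condition along an exact or Runge-Kutta model. A related condition appears in [6]. These works use the difference condition to cope with sampling. It is natural to ask whether it also enlarges the class of problems that smooth functions can certify.

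The stabilization literature gives partial answers. Asymptotic controllability yields nonsmooth control Lyapunov functions and sample-and-hold controllers [7], [8]. A fixed asymptotically controllable discrete time system has a smooth control Lyapunov function [9], but that function may change with the sample period. Higher-order Lie derivative conditions are sufficient for sampled stabilization or asymptotic controllability [10], [11]. Second-order conditions also arise when noise is injected through the input [12] and in linearly solvable control [13]. To our knowledge, no earlier result provides one smooth barrier for all small sample periods from an open-loop hypothesis, or determines the input size it requires.

The mechanism is visible for $\dot x_1=-x_1$, $\dot x_2=u$ and $s(x)=(x_1-2)^2+|x_2|^{1+\beta}-1$, with $\beta>0$. At $(3,0)$ we have $s=0$ and $\dot s=-6$ for every input, so $s$ is not a CBF. Holding $u$ for one period, however, changes $s$ by $-6h+|hu|^{1+\beta}+O(h^2)$. An input of order $h^{-\beta/(1+\beta)}$ makes this change positive.

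In this work we show that this rate holds in general. Section II sets up the sampled-data problem. Section III shows that an open-loop recurrence property is equivalent to the solvability of linear differential inequalities by a polynomial. The main contribution, in Section IV, constructs a barrier of each Hölder class with the rate above, and proves a matching lower bound for every obstructed problem. Section V builds safety filters and treats an obstructed example. The main theorem is proved in the text, and the supporting results in the appendix.

## II. Sampled-Data Control

We consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
with $f$ locally Lipschitz and $g$ of class $C^\infty$. The state must remain in a bounded open *constraint region* $\Omega$. Norms are Euclidean, $d_{\mathcal C}$ is the distance to a set $\mathcal C$, and $L_fs=\nabla s^\top f$, $L_gs=\nabla s^\top g$.

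**Definition 1** (*Models*). The *exact model* $F^e_h(x,u)$ is the state reached from $x$ by holding $u$ for time $h$. A *Runge-Kutta model* has the form
$$F^{a,p}_h(x,u)=x+h\sum_{i=1}^p b_i\big(f(z_i)+g(z_i)u\big),\qquad z_i=x+h\sum_{j<i}a_{i,j}\big(f(z_j)+g(z_j)u\big),$$
with $b_i\ge0$ and $\sum_i b_i=1$. A *model* $F_h$ is either of these. We set $\theta=1/2$ for the exact model and $\theta=\sum_{j<i}b_ia_{i,j}$ for a Runge-Kutta model.

Thus $\theta=0$ for Euler's method and $\theta=1/2$ for the midpoint rule. The following expansion remains valid for large inputs.

**Lemma 1.** *Fix a model and a compact set of states, and let $\ell=h(1+|u|)$. For small $\ell$, the solution with held input $u$ exists on $[0,h]$ and stays within $O(\ell)$ of $x$. Uniformly on the compact set,*
$$F_h(x,u)=x+h(f+gu)+\theta h^2\,D(gu)\,gu+O(h\ell+\ell^3),$$
*where $D$ is the Jacobian in $x$. In particular, $F_h(x,u)=x+h(f+gu)+O(\ell^2)$.*

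**Definition 2** (*SD-CBFs*). Let $\mathcal C$ be nonempty and compact, and let $hM_h\to0$ as $h\to0$. Functions $s_h:\mathbb R^n\to\mathbb R$ form a *family of SD-CBFs* on $\mathcal C$ for a model $F_h$, with *input bound* $M_h$, if there are a bounded open set $\mathcal X\supset\mathcal C$ and a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$ such that, for all small $h$:

- **(S1)** $s_h$ is positive on $\operatorname{Int}\mathcal C$, zero on $\partial\mathcal C$ and negative on $\mathcal X\setminus\mathcal C$, and $h\alpha(s_h)\le s_h$ on $\mathcal C$.
- **(S2)** $s_h$ is Lipschitz on $\mathcal X$, uniformly in $h$. For each $\eta>0$ there is a $\delta>0$, independent of $h$, such that $s_h(x)<-\delta$ whenever $x\in\mathcal X$ and $d_{\mathcal C}(x)>\eta$.
- **(S3)** Each $x\in\mathcal X$ has an input with $|u|\le M_h$ and $s_h(F_h(x,u))-s_h(x)\ge-h\alpha(s_h(x))$.

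If $s_h=s$ for all $h$, we call $s$ an *SD-CBF*.

*Remark 1.* These are the conditions of [1, Definitions 6 and 7], imposed on a neighborhood of $\mathcal C$ and with the input size recorded. We do not use the assumptions of [1] on a common existence time and on admissible controllers. Lemma 1 gives existence over one period, and Theorem 3 confines the trajectories directly.

For a continuous function $s$ that is negative on $\partial\Omega$, we write
$$\mathcal C_s=\{x\in\Omega: s(x)\ge0\},$$
which is a compact subset of $\Omega$. To verify Definition 2, it is enough to look near the zero level.

**Lemma 2.** *Let $s$ be locally Lipschitz and negative on $\partial\Omega$, with $\mathcal C_s\neq\emptyset$, and suppose no zero of $s$ in $\Omega$ is a local minimum. Let $hM_h\to0$. Suppose there are $c,\delta>0$ such that, for small $h$, each $x\in\Omega$ with $|s(x)|\le\delta$ has an input with $|u|\le M_h$ and*
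$$s(F_h(x,u))-s(x)\ge ch. \tag{1}$$
*Then $s$ is an SD-CBF on $\mathcal C_s$ with input bound $M_h$. Moreover, for some $\kappa>0$, (S3) holds with right-hand side $h(c/2-\kappa s(x))$.*

## III. Polynomial Sampled-Data Control Barrier Functions

In this section we connect an open-loop property of the system with linear conditions on a barrier.

**Definition 3** (*Recurrence*). A nonempty compact set $\mathcal D\subset\Omega$ is *recurrent in $\Omega$* if each $x\in\mathcal D$ has a time $T>0$ and a bounded measurable input on $[0,T]$ whose trajectory from $x$ stays in $\Omega$ and ends in $\operatorname{Int}\mathcal D$.

*Remark 2.* This is a variant of the invariance notions in [14]. It asks for no regularity of $\mathcal D$, or of the input as a function of $x$. For example, let $\mathcal D_0\subset\Omega$ be a small Lyapunov sublevel set around a smoothly stabilizable equilibrium. If $K$ is any compact set of states that can be steered into $\operatorname{Int}\mathcal D_0$ within $\Omega$, then $K\cup\mathcal D_0$ is recurrent.

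Recurrence is necessary for any certificate of the kind in Definition 2 for the exact model.

**Lemma 3.** *If $\mathcal C\subset\Omega$ has a family of SD-CBFs for the exact model, then $\mathcal C$ is contained in a set that is recurrent in $\Omega$.*

For $s\in C^2$, define the symmetric $m\times m$ matrix $Q_\theta[s]$ by
$$v^\top Q_\theta[s]\,v=(gv)^\top\nabla^2s\,(gv)+2\theta\,\nabla s^\top D(gv)\,gv .$$
When $|u|=O(h^{-1/2})$, Lemma 1 and Taylor's theorem give
$$s(F_h(x,u))=s(x)+hL_fs+hL_gs\,u+\tfrac12h^2u^\top Q_\theta[s]\,u+o(h), \tag{2}$$
uniformly on compact sets. For $\sigma>0$, let $U_h$ consist of the $2m$ inputs $\pm\sqrt{2m\sigma/h}\,e_j$. Averaging (2) over $U_h$ cancels the term linear in $u$. Therefore
$$\max_{u\in U_h}s(F_h(x,u))\ge s(x)+h\,\mathcal L_{\sigma,\theta}s(x)-o(h),\qquad \mathcal L_{\sigma,\theta}s:=L_fs+\sigma\operatorname{tr}Q_\theta[s]. \tag{3}$$
The operator $\mathcal L_{\sigma,\theta}$ is linear and contains no controller. It nevertheless detects recurrence exactly.

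**Theorem 1.** *Let $\mathcal D\subset\Omega$ be nonempty and compact, let $\Theta\ge1/2$, and consider the inequalities*
$$s>0\ \text{ on }\mathcal D,\qquad s<0\ \text{ on }\partial\Omega,\qquad \mathcal L_{\sigma,\theta}s>s\ \text{ on }\overline\Omega\setminus\operatorname{Int}\mathcal D. \tag{4}$$
*The following are equivalent:*

- *(a) $\mathcal D$ is recurrent in $\Omega$.*
- *(b) For every sufficiently small $\sigma>0$, some polynomial with $0$ as a regular value satisfies (4) for all $|\theta|\le\Theta$.*
- *(c) For some $\sigma>0$, some $C^2$ function satisfies (4) with $\theta=1/2$.*

*Remark 3.* For fixed $\sigma$ and $\theta$, the solutions of (4) form a convex cone. The operator $\mathcal L_{\sigma,1/2}$ generates the diffusion obtained by driving the input with white noise, so a link with controllability is suggested by the support theorem [15]. Sum-of-squares searches for subsolutions of such operators were developed in [13]. Our proof is deterministic. It uses tubes around open-loop trajectories, as in [16], and the convexification familiar from Hopf's lemma and from the logarithmic transformation in [13].

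## IV. The Price of Smoothness

We now present the main result. For $\beta\in(0,1]$, call a function *$\beta$-smooth* if its gradient is locally $\beta$-Hölder. Call it *$0$-smooth* if it is locally Lipschitz.

**Definition 4** (*Obstruction*). The pair $(\mathcal D,\Omega)$ is *obstructed* if no $C^\infty$ feedback $u=k(x)$, applied in continuous time, keeps every trajectory from $\mathcal D$ in $\Omega$ for all positive times.

**Theorem 2.** *Let $\mathcal D$ be recurrent in $\Omega$, and let $\beta\in[0,1]$.*

1. *There is a $\beta$-smooth function $s$, positive on $\mathcal D$ and negative on $\partial\Omega$, that is an SD-CBF on $\mathcal C_s$ for the exact model with input bound*
$$M_h=O\big(h^{-\beta/(1+\beta)}\big).$$
*If $\beta<1$, the same function serves every Runge-Kutta model. If $\beta=1$, it can be chosen to be a polynomial and to serve any prescribed finite set of Runge-Kutta models.*

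2. *Suppose that $\beta>0$ and $(\mathcal D,\Omega)$ is obstructed. Consider any family of SD-CBFs, for any model, on a set $\mathcal C$ with $\mathcal D\subseteq\mathcal C\subset\Omega$. If the gradients $\nabla s_h$ are $\beta$-Hölder on $\mathcal X$ uniformly in $h$, then the input bound satisfies*
$$\liminf_{h\to0}\,h^{\beta/(1+\beta)}M_h>0 .$$

*Proof.* We prove part 1 for $\beta=1$, then for $\beta<1$, and then part 2.

**Part 1, $\beta=1$.** Take $\Theta$ large enough to cover the prescribed models, and let $s$ be a polynomial from Theorem 1(b). Its zeros in $\overline\Omega$ lie outside $\mathcal D$, so $\mathcal L_{\sigma,\theta}s>0$ at each of them. By compactness, there are $c,\delta>0$ with $\mathcal L_{\sigma,\theta}s\ge2c$ on $\{x\in\overline\Omega:|s(x)|\le\delta\}$. By (3), an input in $U_h$ satisfies (1) for small $h$. Since $0$ is a regular value, Lemma 2 applies.

**Part 1, $\beta<1$.** We sharpen a polynomial barrier along the input directions in which it curves upward.

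*Step 1: Construction.* Let $S$ be a polynomial from Theorem 1(b), and put
$$q=(L_gS)^\top,\qquad H=(Dq)\,g,\qquad Q=Q_{1/2}[S].$$
Then $v^\top Hv=v^\top Qv$ for every $v$, since both equal $L_{gv}^2S$.

At the zeros of $S$ in $\overline\Omega$ we have $\nabla S\ne0$ and $L_fS+\sigma\operatorname{tr}Q>0$. Choose $\delta>0$ so that $|\nabla S|\ge\delta$ and $L_fS+\sigma\operatorname{tr}Q\ge2\delta$ on
$$Y=\{x\in\overline\Omega:|S(x)|\le2\delta\}.$$
With $\lambda=\delta/(2m\sigma)$, each point of $Y$ satisfies
$$L_fS\ge\delta\qquad\text{or}\qquad\lambda_{\max}(Q)\ge2\lambda. \tag{5}$$

Pick distinct numbers $\tau_0,\dots,\tau_m\in(\lambda,2\lambda)$. As $Q(x)$ has at most $m$ eigenvalues, the open sets $V_k=\{x:\tau_k\notin\operatorname{spec}Q(x)\}$ cover $\mathbb R^n$. Let $\chi_0,\dots,\chi_m$ be a smooth partition of unity subordinate to this cover.

On $V_k$, let $\Pi_k(x)$ be the orthogonal projector onto the sum of the eigenspaces of $Q(x)$ with eigenvalue above $\tau_k$. It is smooth on $V_k$ by the contour integral formula for spectral projectors. Hence $A_k=\chi_k\Pi_k$, extended by zero, is smooth on $\mathbb R^n$. For $\varepsilon\in(0,1]$, define
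$$E(x,\xi)=\frac1{1+\beta}\sum_{k=0}^m|A_k(x)\xi|^{1+\beta},\qquad s(x)=S(x)+\varepsilon E(x,q(x)).$$
The function $s$ is $\beta$-smooth, because $|\cdot|^{1+\beta}$ is.

We have $s\ge S>0$ on $\mathcal D$. For small $\varepsilon$, we also have $s<0$ on $\partial\Omega$, and both the supremum and the Lipschitz constant of $s-S$ on $\overline\Omega$ are below $\delta$. Then $\{x\in\Omega:|s(x)|\le\delta\}\subseteq Y$. At each point of this set, $s$ strictly decreases in the direction $-\nabla S$, so no zero of $s$ in $\Omega$ is a local minimum. By Lemma 2, it remains to prove (1) on $Y$.

*Step 2: A growth estimate.* Fix $x\in Y$ with $\lambda_{\max}(Q)\ge2\lambda$, and consider the convex function
$$G(v)=q^\top v+\varepsilon\big(E(x,q+Hv)-E(x,q)\big).$$
We claim that there is a $c_0>0$, independent of $x$ and $\varepsilon$, such that
$$\max_{|v|\le t}G(v)\ge c_0\big(t|q|+\varepsilon t^{1+\beta}\big)\qquad\text{for all }t>0. \tag{6}$$

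Put $\zeta_k=A_kq$ and $w=\sum_{\zeta_k\ne0}\chi_k|\zeta_k|^{\beta-1}\zeta_k$. Then $w$ is a subgradient of $E(x,\cdot)$ at $q$. Thus $G(v)\ge\gamma^\top v$, where $\gamma=q+\varepsilon H^\top w$.

The projectors have nested ranges, so $\zeta_k^\top\zeta_l\ge0$ and $\zeta_k^\top q\ge0$. Also, $w$ lies in the span of the eigenvectors of $Q$ with eigenvalue above $\lambda$. Consequently,
$$w^\top q\ge0,\qquad w^\top Hw\ge\lambda|w|^2,\qquad |w|\ge\chi_k|\zeta_k|^\beta\ \text{ whenever }\zeta_k\ne0. \tag{7}$$
The first two inequalities give $\gamma^\top w\ge\varepsilon\lambda|w|^2$. Hence $\varepsilon|w|\le|\gamma|/\lambda$, and then $|q|\le(1+\|H\|/\lambda)|\gamma|$. For a uniform constant $c_1>0$, we obtain
$$\max_{|v|\le t}G(v)\ge t|\gamma|\ge c_1t\big(|q|+\varepsilon|w|\big). \tag{8}$$

Now choose $k$ with $\chi_k(x)\ge1/(m+1)$, and let $v_*$ be a unit eigenvector for $\lambda_{\max}(Q)$. Since $\Pi_kv_*=v_*$, the vector $d=A_kHv_*$ satisfies
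$$|d|\ge v_*^\top d=\chi_k\,v_*^\top Qv_*\ge d_0:=\frac{2\lambda}{m+1}.$$
If $|\zeta_k|>td_0/4$, then (7) gives $|w|\ge(td_0/4)^\beta/(m+1)$, and (6) follows from (8).

Otherwise, $|\zeta_k\pm td|\ge3td_0/4$. In the sum $G(tv_*)+G(-tv_*)$ the linear terms cancel, and each summand of $E$ contributes a nonnegative amount by convexity. Keeping only the $k$th gives
$$G(tv_*)+G(-tv_*)\ge\frac{2\varepsilon(3^{1+\beta}-1)}{1+\beta}\Big(\frac{td_0}4\Big)^{1+\beta}\ge2\varepsilon\Big(\frac{td_0}4\Big)^{1+\beta}.$$
So the maximum in (6) is at least $\varepsilon(td_0/4)^{1+\beta}$. Averaging this bound with (8) proves (6).

*Step 3: One sample period.* Let $M\ge1$ and $t=Mh^{1/(1+\beta)}$. For small $h$ we have $h\le t$, and $t^2=o(h)$ because $\beta<1$. Below, $B$ denotes constants independent of $x\in Y$, $\varepsilon$, $M$ and the model. How small $h$ must be may depend on $M$ and the model.

Apply the input $u=v/h$ with $|v|\le t$, and write $x^+=F_h(x,u)$. Lemma 1 gives $|x^+-x-gv|\le Bh$. Taylor's theorem then gives
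$$|S(x^+)-S(x)-q^\top v|\le Bh,\qquad|q(x^+)-q-Hv|\le Bh,\qquad\|A_k(x^+)-A_k\|\le Bt.$$
Therefore
$$|A_k(x^+)q(x^+)-A_k(q+Hv)|\le B(t|q|+h).$$
Since $|\cdot|^{1+\beta}$ is Lipschitz on bounded sets,
$$s(x^+)-s(x)\ge G(v)-B\varepsilon t|q|-Bh .$$

If the second alternative in (5) holds, choose $v$ attaining the maximum in (6). Then
$$s(x^+)-s(x)\ge(c_0-B\varepsilon)\,t|q|+(c_0\varepsilon M^{1+\beta}-B)\,h .$$
If the first alternative holds, choose $u=0$. As $E(x,q(x))$ is locally Lipschitz,
$$s(x^+)-s(x)\ge(\delta-B\varepsilon)h-o(h).$$

Fix $\varepsilon$ small enough for Step 1 and for $B\varepsilon\le\min\{c_0,\delta/4\}$. Then fix $M$ with $c_0\varepsilon M^{1+\beta}\ge B+\delta$. In both cases (1) holds with $c=\delta/2$, and $|u|\le t/h=Mh^{-\beta/(1+\beta)}$. Neither $\varepsilon$ nor $M$ depends on the model.

**Part 2.** Suppose that $h^{\beta/(1+\beta)}M_h\to0$ along a sequence of sample periods tending to zero. Along this sequence, $\ell=h(1+M_h)$ satisfies $\ell^{1+\beta}=o(h)$.

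Choose $\eta>0$ with $\{d_{\mathcal C}\le2\eta\}\subset\mathcal X\cap\Omega$, and take $\delta$ from (S2). The set
$$\mathcal D_h=\{x\in\mathcal X:s_h(x)\ge-\delta\}$$
contains $\mathcal C$ and is a compact subset of $\{d_{\mathcal C}\le\eta\}$.

Let $x\in\mathcal X$ satisfy $s_h(x)=-\delta$, and take $u$ from (S3). For small $h$, the segment from $x$ to $F_h(x,u)$ lies in $\mathcal X$. Lemma 1 and the uniform Lipschitz and Hölder bounds give
$$-h\alpha(-\delta)\le s_h(F_h(x,u))-s_h(x)\le h\,\nabla s_h(x)^\top\big(f(x)+g(x)u\big)+O(\ell^{1+\beta}).$$
Since $-\alpha(-\delta)>0$, we can fix $h$ so that every point of this compact level set has an input with $\nabla s_h^\top(f+gu)>0$.

This inequality is open in $x$ and is preserved by convex combinations of inputs. A partition of unity therefore gives a $C^\infty$ feedback that satisfies it on the whole level set. Under this feedback no trajectory leaves $\mathcal D_h$. As $\mathcal D\subseteq\mathcal D_h\subset\Omega$, the pair $(\mathcal D,\Omega)$ is not obstructed, a contradiction. ∎

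*Remark 4.* The case $\beta=0$ gives a Lipschitz barrier with bounded inputs, and is the safety counterpart of [7], [8]. The exponent rises from $0$ to $1/2$ as $\beta$ rises to $1$. For obstructed pairs it then stays at $1/2$ for $C^2$, $C^\infty$ and polynomial barriers.

Combining Lemma 3 with Theorem 2 shows that neither nonsmoothness nor dependence on $h$ lets a barrier certify more initial states.

**Corollary 1.** *If $\mathcal C\subset\Omega$ has a family of SD-CBFs for the exact model, then some set $\mathcal C'$ with $\mathcal C\subseteq\mathcal C'\subset\Omega$ has a polynomial SD-CBF for the exact model, with input bound $O(h^{-1/2})$.*

## V. Control Synthesis & Example

In this section we use these barriers in a filter of the form proposed in [1], with a small added margin. The consistency result [1, Theorem 1] assumes uniformly bounded controllers, so we use Lemma 1 in its place.

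Let $s$ be the barrier constructed in part 1 of Theorem 2, and define the predictor $P_h(x,u)=s(F^{a,p}_h(x,u))$. The Runge-Kutta model may be arbitrary if $\beta<1$, and we require $\theta=1/2$ if $\beta=1$. For $\beta=1$, we may instead take $P_h$ to be the quadratic expression in (2) with $\theta=1/2$.

**Theorem 3.** *Let $s$ and $P_h$ be as above, and let the nominal controller $k_d$ be bounded on $\mathcal C_s$. There are $\nu,\kappa>0$ such that, for all small $h$ and all $x\in\mathcal C_s$, the problem*
$$\min_{u\in\mathbb R^m}\ |u-k_d(x)|^2\quad\text{s.t.}\quad P_h(x,u)-s(x)\ge h\big(\nu-\kappa s(x)\big) \tag{9}$$
*is strictly feasible and has a minimizer. Any selection $k_h$ of minimizers is $O(h^{-\beta/(1+\beta)})$ and keeps the exact system in $\mathcal C_s$ at all sample times. Between samples, the state stays within $O(h^{1/(1+\beta)})$ of $\mathcal C_s$, and hence in $\Omega$.*

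*Remark 5.* Problem (9) need not be convex. With the quadratic predictor it is a strictly feasible quadratic program with one quadratic constraint, so its semidefinite relaxation is exact [17, Appendix B].

We return to the system $\dot x_1=-x_1$, $\dot x_2=u$. Put $a=(2,0)$, and let
$$\Omega=\{|x|<5,\ |x-a|>1\},\qquad K=\{|x-a|=3/2\},\qquad\mathcal D=K\cup\{|x|\le1/4\}.$$

The set $\mathcal D$ is recurrent in $\Omega$. From a point of $K$, apply a large input with the sign of $x_2$ (either sign if $x_2=0$) until $|x_2|=2$. As the input grows, this path approaches a vertical segment in $\Omega$. Next use $u=0$ until $x_1<1/8$, and then steer $x_2$ to zero. From the small disc, $u=-x_2$ suffices.

The pair $(\mathcal D,\Omega)$ is obstructed. Suppose a smooth feedback kept all trajectories from $K$ in $\Omega$. The trajectory from a point $x$ on the right half of $K$ reaches the line $\{x_1=2\}$ at time $\log(x_1/2)$. Its height there depends continuously on $x$ and equals $\pm3/2$ at the two ends of the half circle. Some trajectory therefore passes through $a\notin\Omega$.

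Thus no strict $C^1$ CBF has a compact safe set between $\mathcal D$ and $\Omega$, while a polynomial SD-CBF does. Every rate in Theorem 2 with $\beta>0$ is already sharp for this planar linear system.

## VI. Conclusion

For control-affine systems with unconstrained inputs and a bounded constraint region, we have shown that every recurrent set is certified by a polynomial SD-CBF that does not depend on the sample period. When no smooth safe feedback exists, a barrier with a $\beta$-Hölder gradient needs inputs of order $h^{-\beta/(1+\beta)}$, and this order suffices. The results are asymptotic in $h$ and give no bound on the polynomial degree. Degree bounds and prescribed actuator limits are left for future work.

## Appendix

### A. Proof of Lemma 1

On the closed unit neighborhood of the compact set, $|f+gu|=O(1+|u|)$. For small $\ell$, the solution $\varphi$ therefore exists on $[0,h]$ and stays within $O(\ell)$ of $x$. By induction, so do the stages $z_i$.

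At any such point $z$, we have $h(f(z)+g(z)u)=hg(x)u+O(h+\ell^2)$. It follows that
$$z=x+c\,hg(x)u+O(h+\ell^2),$$
both for $z=\varphi(ch)$ with $c\in[0,1]$ and for $z=z_i$ with $c=\sum_{j<i}a_{i,j}$. Since $f$ is Lipschitz and $g$ is smooth,
$$h\big(f(z)+g(z)u\big)=h(f+gu)+c\,h^2D(gu)\,gu+O(h\ell+\ell^3),$$
with the right side evaluated at $x$. For the exact model, integrate over $c\in[0,1]$. For a Runge-Kutta model, sum with the weights $b_i$. The final statement follows from $h\le\ell$. ∎

### B. Proof of Lemma 2

By Lemma 1, there is a $B>0$ with $s(F_h(x,0))-s(x)\ge-Bh$ on $\overline\Omega$ for small $h$. Put
$$\kappa=(B+c)/\delta,\qquad\alpha(r)=\kappa r,\qquad\mathcal X=\{x\in\Omega:s(x)>-c/(2\kappa)\}.$$
Let $x\in\mathcal X$. If $s(x)>\delta$, use $u=0$, noting that $-B\ge c/2-\kappa s(x)$. Otherwise $|s(x)|\le\delta$, and we use (1), noting that $c\ge c/2-\kappa s(x)$. This proves (S3) with the stated margin.

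Points of $\Omega$ with $s>0$ are interior to $\mathcal C_s$, and an interior zero would be a local minimum. This gives (S1) for $h\le1/\kappa$. Finally, $s$ is Lipschitz on $\overline\Omega$ and negative on each compact set $\{x\in\overline\Omega:d_{\mathcal C_s}(x)\ge\eta\}$, which gives (S2). ∎

### C. Proof of Lemma 3

Choose $\eta>0$ with $\{d_{\mathcal C}\le2\eta\}\subset\mathcal X\cap\Omega$, and take $\delta$ from (S2). Fix $h$ so small that inputs with $|u|\le M_h$ move states of $\{d_{\mathcal C}\le\eta\}$ by at most $\eta$ during a period.

The set $\mathcal D=\{x\in\mathcal X:s_h(x)\ge-\delta\}$ contains $\mathcal C$ and is a compact subset of $\{d_{\mathcal C}\le\eta\}$. On $\partial\mathcal D$ we have $s_h=-\delta$. From such a point, (S3) gives a step that stays in $\mathcal X\cap\Omega$ and ends where $s_h>-\delta$, hence in $\operatorname{Int}\mathcal D$. From an interior point, the zero input for a short time suffices. ∎

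### D. Proof of Theorem 1

**(a) implies (b).** Fix a point of $\mathcal D$. Let $y:[0,T]\to\Omega$ be its trajectory from Definition 3, with input $|u(t)|\le U$. Let $L$ be a Lipschitz constant of $f+gv$ on $\overline\Omega$, valid for all $|v|\le U$. For $r>0$, define
$$\phi(t,x)=r(1+t)-e^{-2Lt}|x-y(t)|^2 .$$
Each set $\{\phi(t,\cdot)\ge0\}$ is a ball centered at $y(t)$. Choose $r$ so small that $\phi\le1$, all these balls lie in $\Omega$, and the ball at $t=T$ lies in $\operatorname{Int}\mathcal D$.

For almost every $t$ and all $x\in\overline\Omega$,
$$\partial_t\phi+L_f\phi+L_g\phi\,u=r+2e^{-2Lt}\Big(L|x-y|^2-(x-y)^\top\big(f(x)+g(x)u-\dot y\big)\Big)\ge r .$$
Young's inequality gives $L_g\phi\,u\le r/2+U^2|L_g\phi|^2/(2r)$. Hence
$$\partial_t\phi+L_f\phi+\frac{U^2}{2r}|L_g\phi|^2\ge\frac r2 .$$

The open balls $\{\phi(0,\cdot)>0\}$ cover $\mathcal D$. Take a finite subcover, with functions $\phi_j$ and times $T_j$. There are then $\mu,\rho>0$ such that, for every $j$,
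$$\partial_t\phi_j+L_f\phi_j+\mu|L_g\phi_j|^2\ge2\rho. \tag{10}$$

Let $\sigma>0$ be so small that $\sigma|\operatorname{tr}Q_\theta[\phi_j]|\le\rho$ on $[0,T_j]\times\overline\Omega$, for all $j$ and all $|\theta|\le\Theta$. Choose an integer $N\ge3$ with $\sigma(N-1)\ge\mu$ and $N\rho\ge1$. Put $\psi_j=\max\{\phi_j,0\}^N$. Where $\phi_j>0$, the chain rule, (10) and $\phi_j\le1$ give
$$(\partial_t+\mathcal L_{\sigma,\theta})\psi_j=N\phi_j^{N-1}\Big(\partial_t\phi_j+L_f\phi_j+\sigma\operatorname{tr}Q_\theta[\phi_j]+\frac{\sigma(N-1)}{\phi_j}|L_g\phi_j|^2\Big)\ge N\rho\,\phi_j^{N-1}\ge\psi_j$$
for almost every $t$. Where $\phi_j\le0$, the first and last expressions both vanish.

Each $\psi_j$ is Lipschitz in $t$, and its derivatives in $x$ up to order two are jointly continuous. Hence
$$\Phi(x)=\sum_j\int_0^{T_j}\psi_j(t,x)\,dt$$
is of class $C^2$, and integration in $t$ gives
$$\mathcal L_{\sigma,\theta}\Phi\ge\Phi+\sum_j\big(\psi_j(0,\cdot)-\psi_j(T_j,\cdot)\big)\quad\text{on }\overline\Omega.$$
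The terminal terms vanish outside $\operatorname{Int}\mathcal D$, so $\mathcal L_{\sigma,\theta}\Phi\ge\Phi$ there. Also, $\Phi>0$ on $\mathcal D$ and $\Phi=0$ on $\partial\Omega$.

For $0<\eta<\min_{\mathcal D}\Phi$, the function $\Phi-\eta$ therefore satisfies (4), with margins uniform in $|\theta|\le\Theta$. These inequalities survive perturbations that are small in $C^2$ on a cube containing $\overline\Omega$. Polynomials are dense in that norm, so some polynomial satisfies them. By Sard's theorem, adding a suitable small constant makes $0$ a regular value.

**(b) implies (c).** Take $\theta=1/2$.

**(c) implies (a).** By (3), (4) and Lemma 1, we can fix $h$ with the following property. Each $x\in\mathcal C_s\setminus\operatorname{Int}\mathcal D$ has an input $u\in U_h$ whose trajectory stays in $\Omega$ for one period and satisfies
$$s(F^e_h(x,u))\ge(1+h)s(x).$$
Start on $\partial\mathcal D$, where $s>0$, and iterate. The sampled states stay in $\mathcal C_s$, and $s$ grows geometrically until one of them lies in $\operatorname{Int}\mathcal D$. This must happen, since $s$ is bounded on $\mathcal C_s$. From an interior point, the zero input for a short time suffices. ∎

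### E. Proof of Theorem 3

The proof of Theorem 2 verifies the hypotheses of Lemma 2 for the exact model. Take $c$ and $\kappa$ from that lemma, and put $\nu=c/4$. Each $x\in\mathcal C_s$ then has an input $u_x$ with $|u_x|\le M_h$ and
$$s(F^e_h(x,u_x))-s(x)\ge h\big(2\nu-\kappa s(x)\big).$$

Let $M_h'=M_h+2\sup_{\mathcal C_s}|k_d|$. Uniformly for $x\in\mathcal C_s$ and $|u|\le M_h'$,
$$P_h(x,u)=s(F^e_h(x,u))+o(h). \tag{11}$$
For $\beta<1$ this follows from Lemma 1, as $\ell^2=o(h)$. For $\beta=1$ it follows from (2).

Thus $u_x$ is strictly feasible for small $h$. The feasible set is closed, so a minimizer exists. Any minimizer is at least as close to $k_d(x)$ as $u_x$ is, so $|k_h(x)|\le M_h'$. By (9) and (11),
$$s\big(F^e_h(x,k_h(x))\big)\ge(1-\kappa h)s(x)+\nu h-o(h)\ge0 .$$
By Lemma 1, the trajectory stays within $O(h^{1/(1+\beta)})$ of $x$ during the period. Since $\mathcal C_s$ is a compact subset of $\Omega$, for small $h$ the trajectory stays in $\Omega$, and so it ends in $\mathcal C_s$. Induction over the sample times completes the proof. ∎

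## References

[1] A. J. Taylor, V. D. Dorobantu, R. K. Cosner, Y. Yue and A. D. Ames, "Safety of sampled-data systems with control barrier functions via approximate discrete time models," arXiv:2203.11470, 2022.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, 2019.

[3] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," *J. Geom. Mech.*, 2022.

[4] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[5] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

[6] X. Tan, E. Daş, A. D. Ames and J. W. Burdick, "Zero-order control barrier functions for sampled-data systems with state and input dependent safety constraints," arXiv:2411.17079, 2024.

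[7] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, 1997.

[8] L. Rifford, "Existence of Lipschitz and semiconcave control-Lyapunov functions," *SIAM J. Control Optim.*, 2000.

[9] C. M. Kellett and A. R. Teel, "Discrete-time asymptotic controllability implies smooth control-Lyapunov function," *Systems Control Lett.*, 2004.

[10] J. Tsinias and D. Theodosis, "Sufficient Lie algebraic conditions for sampled-data feedback stabilizability of affine in the control nonlinear systems," *IEEE Trans. Autom. Control*, 2016.

[11] M. Motta and F. Rampazzo, "Asymptotic controllability and Lyapunov-like functions determined by Lie brackets," *SIAM J. Control Optim.*, 2018.

[12] Y. Nishimura, K. Tanaka, Y. Wakasa and Y. Yamashita, "Stochastic asymptotic stabilizers for deterministic input-affine systems based on stochastic control Lyapunov functions," *IEICE Trans. Fundamentals*, 2013.

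[13] Y. P. Leong, M. B. Horowitz and J. W. Burdick, "Linearly solvable stochastic control Lyapunov functions," arXiv:1410.0405, 2014.

[14] G. N. Nair, R. J. Evans, I. M. Y. Mareels and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, 2004.

[15] D. W. Stroock and S. R. S. Varadhan, "On the support of diffusion processes with applications to the strong maximum principle," *Proc. Sixth Berkeley Symposium*, 1972.

[16] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, 1999.

[17] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.
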